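# The boundary of homeostasis in conformal prediction: average individuals and zonoid depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal interval built on a wrong regression model can fail at a fixed covariate value. Xie and Zheng observed that the bias of such a model cancels against the shift of its residuals at the "average individual". We determine how far this cancellation protects coverage. Assume additive iid errors, independent of the covariates, and an integrable model bias. Let $\lambda>0$ be the relative size of the largest subpopulation whose average bias equals that of the new subject. To first order as the nominal error rate $\alpha\to0$, the worst-case conditional error rate of the equal-tailed split conformal interval is $\alpha\max\{1,1/(2\lambda)\}$ over symmetric unimodal errors and $\alpha(1+1/\lambda)/2$ over log-concave errors. The upper bounds hold in finite samples, and uniform and exponential errors attain them in large samples. In linear models with log-concave covariates, the least favourable $\lambda$ is the zonoid depth of the new covariate. There, for symmetric unimodal errors, our large-sample upper and lower bounds differ by a dimension-free factor that tends to one exponentially in $1/\alpha$. The large-sample results extend to the least squares jackknife plus interval in fixed dimension.

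*Keywords:* Conditional coverage; Model mis-specification; Data depth; Covariate shift

## 1. Introduction

Let $n$ subjects supply pairs $(x_i,y_i)$, and let a further subject have a known covariate $x_{new}$ and a response $y_{new}$ that is to be predicted. We work with the model

$$y_i=\mu_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,new. \tag{1}$$

Here $x_1,\dots,x_n$ are iid from $P$, and the errors are iid from a distribution $F$ with a density, independently of the covariates. When $x_{new}$ is also drawn from $P$, a split conformal interval keeps its nominal coverage however wrong the learning model is [13]. We study the case in which $x_{new}$ is fixed and the learning model is still wrong.

Xie and Zheng [14] call this robustness *homeostasis* and trace it to a cancellation. A wrong model biases the point predictor, but it shifts the residuals in the opposite direction. Their Table 1 records that validity is lost once the model is wrong and $x_{new}$ is not drawn from $P$. They also notice that, in a linear model, the cancellation is complete at the "average individual", although they attach no coverage guarantee to this. Is the average individual really covered, and who else is?

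We answer both questions to first order in the nominal error rate $\alpha$, for any wrong model with integrable bias. Call a subject *protected* if its worst-case conditional error rate is $\{1+o(1)\}\alpha$ as $\alpha\to0$.

- Over log-concave errors, a subject is protected exactly when its bias equals the population average.
- Over symmetric unimodal errors, a subject is protected exactly when its bias equals the average over *some half* of the population.

For the remaining subjects we find the exact factor by which $\alpha$ is inflated. In a linear model with normal covariates and symmetric unimodal errors, the subjects protected against every linear mis-specification form the ellipsoid of Mahalanobis radius $\sqrt{2/\pi}$.

Without assumptions, useful pointwise conditional coverage is impossible [2,12]. Positive results usually require a consistent learner [7] or change the procedure [4,11]. The general bounds of Min, Peng and Zou [9] contain a mismatch term that need not vanish under a fixed wrong model. Two earlier observations are closest to ours. First, marginal validity bounds the error rate *averaged over* a group of probability $\lambda$ by $\alpha/\lambda$ [2]. Our bounds concern a single subject, and under symmetry they are smaller by a factor of two when $\lambda\le1/2$. Second, with normal errors, an interval widened to the root mean squared error keeps its coverage at levels above 91.7% [5]; see [1] for related convexity arguments. That result settles the case of normal errors and normally distributed bias, with Mahalanobis radius one. We know of no earlier sharp result over a nonparametric class of errors for a given distribution of the bias.

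Section 2 defines the interval and the depth of a subject. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. All proofs are in the Appendix.

## 2. Conformal prediction, net shift and depth

### 2.1. The interval and the net shift

In split conformal prediction, $\hat\mu$ is trained on subjects $m+1,\dots,n$. We condition on these subjects, so $\hat\mu$ is a fixed function. Let $R_{(1)}\le\dots\le R_{(m)}$ be the ordered residuals $y_i-\hat\mu(x_i)$ of the other subjects. For $1\le k\le m/2$, put

$$C=\big[\hat\mu(x_{new})+R_{(k)},\ \hat\mu(x_{new})+R_{(m+1-k)}\big],\qquad \alpha=\frac{2k}{m+1}. \tag{2}$$

Up to rounding of the indices, this is the interval of [14]. We study the error rate at the fixed $x_{new}$,

$$\mathrm{err}=\mathbb P(y_{new}\notin C).$$

"In large samples" means that $m\to\infty$ and $2k/(m+1)\to\alpha$.

Write $\delta=\mu_0-\hat\mu$. The *net shift* is

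$$\Delta=\delta(X)-\delta(x_{new}),\qquad X\sim P.$$

In the terms of [14], it is the shift of a residual plus the bias of the point predictor. We assume $\mathbb E|\Delta|<\infty$ throughout. With $W_i=\epsilon_i+\delta(x_i)-\delta(x_{new})$,

$$y_{new}\in C\iff W_{(k)}\le\epsilon_{new}\le W_{(m+1-k)}. \tag{3}$$

Thus $\mathrm{err}$ depends on the model only through the law of $\Delta$, and it does not change when $F$ is translated.

### 2.2. The depth of a new subject

For an integrable variable $V$ with quantile function $Q_V$, let

$$T_\lambda(V)=\frac1\lambda\int_{1-\lambda}^1Q_V(u)\,du$$

be the mean of its top $\lambda$-part. This is continuous and nonincreasing in $\lambda\in(0,1]$.

**Definition 1.** The *depth* $\lambda^*$ of the new subject is the largest $\lambda\in(0,1]$ such that $T_\lambda(\Delta)\ge0$ and $T_\lambda(-\Delta)\ge0$. If there is no such $\lambda$, then $\lambda^*=0$.

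Equivalently, $\lambda^*$ is the largest value of $\mathbb E\,\omega(X)$ over weights $0\le\omega\le1$ with $\mathbb E\{\omega(X)\Delta\}=0$. It is the size of the largest subpopulation on which bias and shift cancel on average. In particular, $\lambda^*=1$ exactly when $\mathbb E\Delta=0$. This is the univariate zonoid depth of Koshevoy and Mosler [6].

**Example 1.** Let $\delta(X)$ be normal, and let $\delta(x_{new})$ lie $d$ standard deviations from its mean. Then $\lambda^*$ solves $\Phi'\{\Phi^{-1}(\lambda^*)\}/\lambda^*=d$. Hence $\lambda^*\ge1/2$ exactly when $d\le\sqrt{2/\pi}\approx0.798$.

## 3. The boundary of homeostasis

Let $\mathcal F_S$ be the class of error laws with an even density that is nonincreasing on $(0,\infty)$. Let $\mathcal F_L$ be the class with a log-concave density. The corresponding *inflation factors* are

$$\kappa_S(\lambda)=\max\Big\{1,\frac1{2\lambda}\Big\},\qquad \kappa_L(\lambda)=\frac12\Big(1+\frac1\lambda\Big).$$

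Here is the intuition behind them. Write $S(t)=\mathbb P(\epsilon>t)$, and let $r$ be the upper $\alpha/2$-quantile of $\epsilon+\Delta$. In both classes, $S$ is convex or nearly so in the tail. If a subpopulation of size $\lambda$ has mean net shift zero, Jensen's inequality suggests

$$\alpha/2=\mathbb E\,S(r-\Delta)\gtrsim\lambda S(r).$$

So one tail contributes at most about $\alpha/(2\lambda)$. For the other tail the whole population can be used, which gives $\alpha/2$. The sum is $\kappa_L\alpha$. Under symmetry the two tails cannot both be bad, because the subjects outside the subpopulation use up the error budget of one of them. This leads to $\kappa_S\alpha$.

### 3.1. Split conformal procedure

#### 3.1.1. An arbitrary wrong model

**Proposition 1 (The exact inflation factor).** *Assume (1), $\mathbb E|\Delta|<\infty$ and $\lambda^*>0$. Let $(\mathcal F,\kappa)$ be $(\mathcal F_S,\kappa_S(\lambda^*))$ or $(\mathcal F_L,\kappa_L(\lambda^*))$. For every $\eta\in(0,1)$ there is $\alpha_0>0$, depending only on $\eta$ and the law of $\Delta$, with the following properties.*

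*(a) For all $F\in\mathcal F$ and all $k,m$ with $\alpha\le\alpha_0$, we have $\mathrm{err}\le(1+\eta)\kappa\alpha$.*

*(b) For every $\alpha\le\alpha_0$, some $F\in\mathcal F$ gives $\liminf\mathrm{err}\ge(1-\eta)\kappa\alpha$ in large samples.*

*(c) In the class $\mathcal F_S$ the lower bound holds at every level. For each $\alpha\in(0,1)$, some uniform $F$ gives $\liminf\mathrm{err}\ge(1-\eta)\min\{1,\kappa\alpha\}$ in large samples. This also holds when $\lambda^*=0$, with $\kappa=\infty$.*

Neither the dependence of $\alpha_0$ on $\Delta$ nor the shape restriction on $F$ can be dropped. Both examples below take $\Delta$ without atoms and use Lemma A.3.

**Remark 1.** Suppose $\mathbb E\Delta=0$ but $\mathbb P(\Delta>0)<\alpha/2$. Let $F$ be uniform on $(-\gamma,\gamma)$. For small $\gamma$ we have $\mathbb P(\epsilon+\Delta>-\gamma)<\alpha/2$, so $\mathrm{err}\to1$, even for the average individual.

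**Remark 2.** Let $p_+=\mathbb P(\Delta>0)\in(0,1)$. Let $F$ put masses $\pi_+$, $\pi_-$ and $1-\pi_+-\pi_-$ within $\gamma$ of $L$, $-L$ and $0$. Then

$$\mathbb P(\epsilon+\Delta>L-\gamma)\le\pi_+\mathbb P(\Delta>-2\gamma)+\mathbb P(\Delta>L-2\gamma),$$

and the lower tail is similar. Take $\pi_+<\alpha/(2p_+)$, $\pi_-<\alpha/\{2(1-p_+)\}$, small $\gamma$ and large $L$. Both outer clusters are then missed in large samples. The worst-case error rate is therefore at least $\min\{1,2\alpha\}$.

#### 3.1.2. Explicit bounds and fixed designs

Fix $0<\lambda\le\lambda^*$ and put $\lambda_0=\min\{\lambda,1/2\}$. A *piece* of $\Delta$ is a variable $Z=\pm\{Q_\Delta(U)-\mathbb E\,Q_\Delta(U)\}$, where $U$ is uniform on $(0,v)$ or on $(1-v,1)$, and $v\in\{\lambda_0,1-\lambda_0,\lambda,1\}$. For $M>0$, let $\tau(M)$ be the smallest $\tau\ge0$ such that

$$\mathbb E(Z-M\,\mathbb EZ_+)_+\le\tau\,\mathbb EZ_+\quad\text{for every piece }Z. \tag{4}$$

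There are finitely many pieces, so $\tau(M)<1$ and $\tau(M)\to0$ as $M\to\infty$. If $\Delta$ is bounded, then $\tau(M)=0$ for large $M$.

**Proposition 2 (Finite-sample bounds).** *Let $F\in\mathcal F_S$, $0<\lambda\le\lambda^*$ and $\kappa=\kappa_S(\lambda)$. Let $\tau(M)\le\tau<1$, and put $b=(1-\tau)/\{2\kappa(M+2)\}$. Then*

$$\mathrm{err}\le\frac{\kappa\alpha}{1-\tau}+2\,\mathbb P\{\mathrm{Bin}(m,b)<k\}. \tag{5}$$

*If $\Delta$ has a log-concave density, one may take $\tau=e^{-M/e}$.*

*If instead $x_1,\dots,x_m$ are fixed and $P$ denotes their empirical distribution, then for every $a$ with $k/m\le a<b$,*

$$\mathrm{err}\le\frac{2\kappa a}{1-\tau}+2\exp\Big\{-\frac{(ma-k)^2}{2ma}\Big\}. \tag{6}$$

For a log-concave $\Delta$, the gap between the upper and lower bounds is exponentially small. If $\kappa=\kappa_S(\lambda^*)$ and $\kappa\alpha\le0.1$, then in large samples

$$\kappa\alpha\le\liminf\sup_{F\in\mathcal F_S}\mathrm{err}\le\limsup\sup_{F\in\mathcal F_S}\mathrm{err}\le\frac{\kappa\alpha}{1-\exp\{-(1/(\kappa\alpha)-3)/e\}}. \tag{7}$$

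For a bounded $\Delta$, (5) with $\tau=0$ and Proposition 1(c) show that the large-sample worst case equals $\kappa\alpha$ exactly, for all sufficiently small $\alpha$.

#### 3.1.3. Linear models

The depth $\lambda^*$ involves the unknown $\delta$. In a linear model, its least favourable value depends only on the covariates. The multivariate *zonoid depth* [6] is

$$\mathrm{ZD}(x)=\sup\{\mathbb E\,\omega(X):\ 0\le\omega\le1,\ \mathbb E[\omega(X)(X-x)]=0\}.$$

It is the size of the largest subpopulation whose average individual is $x$.

**Proposition 3.** *Let $\delta(x)=c+\theta^Tx$, let $P$ have a log-concave density on $\mathbb R^p$, and let $\lambda=\mathrm{ZD}(x_{new})>0$. For every $\theta$, bound (5) holds with this $\lambda$ and $\tau=e^{-M/e}$. Proposition 1 and (7) hold with $\lambda$ in place of $\lambda^*$ when the worst case is taken over pairs $(\theta,F)$. In Proposition 1(a), $\alpha_0$ then depends only on $\eta$ and $\lambda$.*

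When $\mu_0$ is affine, the upper bounds thus apply to every learner with affine output, including submodels, ridge regression and the lasso. Over $\mathcal F_S$, the protected set is the convex region $\{\mathrm{ZD}\ge1/2\}$. Outside it, running (2) at nominal level $2\,\mathrm{ZD}(x_{new})\,\alpha$ restores the error rate $\alpha$ to first order, and no larger multiple of $\alpha$ does.

### 3.2. Least squares and the jackknife plus procedure

As in [14], write $x=(z,w)$, where $z$ includes a constant. Let $\mu_0(x)=z^T\beta_1+w^T\beta_2$, and let the learner regress $y$ on $z$ alone. The jackknife plus interval [3], in the form (19) of [14], has $m=n$. Its endpoints are the $k$th and $(m+1-k)$th smallest of

$$z_{new}^T\hat\gamma+\frac{1-g_{i,new}}{1-g_{ii}}(y_i-z_i^T\hat\gamma),\qquad g_{ij}=z_i^T\Big(\sum_{s=1}^n z_sz_s^T\Big)^{-1}z_j, \tag{8}$$

where $\hat\gamma$ is the least squares estimator. Let $w^\perp=w-\Gamma^Tz$ be the residual from the population regression of $w$ on $z$.

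**Proposition 4.** *Fix $P$, $\beta_1$, $\beta_2$ and $F$. Suppose that the covariates and errors have finite second moments, $\mathbb E\epsilon=0$, and $\mathbb E\,z_1z_1^T$ is invertible. Define $\lambda^*$ from $\Delta=\beta_2^T(w_1^\perp-w_{new}^\perp)$. Consider, in large samples, either (8) or the least squares split interval with $n-m\to\infty$. Then $\limsup\mathrm{err}$ satisfies the upper bounds in Proposition 1(a) and (7), under their respective conditions. The lower bounds in Proposition 1(b) and (c) hold with the same error laws, centred at zero.*

In large samples, therefore, the retained covariates $z_{new}$ may be arbitrarily unusual. Only the depth of the residualized omitted covariates matters. Table 1 summarizes the results.

**Table 1.** A wrong model and a fixed new subject, to first order in $\alpha$.

| Errors | Worst-case inflation factor | Protected subjects |
|---|---|---|
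| Symmetric unimodal | $\max\{1,1/(2\lambda^*)\}$ | $\lambda^*\ge1/2$ |
| Log-concave | $(1+1/\lambda^*)/2$ | $\lambda^*=1$ |
| Unrestricted ($\Delta$ without atoms) | At least 2 | None |

## 4. Numerical illustrations

The numbers in this section are evaluations of the formulas above.

**Example 2 (Size of the slack).** Let $\Delta$ be log-concave, $\lambda^*\ge1/2$ and $\alpha=0.05$. By (7), the large-sample worst case over $\mathcal F_S$ lies between $0.05$ and $0.0501$. For $m=1999$ and $k=50$, bound (5) with $M=10$ gives $\mathrm{err}\le0.053$.

**Example 3 (Normal covariates).** Table 2 continues Example 1. With one omitted covariate, about 58% of the population is protected over $\mathcal F_S$.

**Table 2.** Depth and inflation factors at standardized distance $d$.

| $d$ | 0 | 0.5 | 0.798 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $\lambda^*$ | 1 | 0.698 | 0.5 | 0.381 | 0.166 | 0.058 |
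| $\kappa_S$ | 1 | 1 | 1 | 1.3 | 3.0 | 8.6 |
| $\kappa_L$ | 1 | 1.2 | 1.5 | 1.8 | 3.5 | 9.1 |

In Example 2 of [14], the model that omits $w$ has $w^\perp=w-z/2$, with standard deviation $0.612$. The "non-iid" subject $(1.948,0.592)$ plotted there has $d=0.62$ and is protected. The "iid" subject $(0.111,-0.637)$ has $d=1.13$ and $\kappa_S\approx1.6$.

## 5. Conclusion

Under shape restrictions on the errors, homeostasis at a fixed subject is governed by the size of the largest group of which that subject is the average. Symmetry of the errors enlarges the protected set from the average individual to the averages of all half-populations, and our examples show that it extends no further.

The results have three limitations. They need errors that are independent of the covariates. They are sharp to first order in $\alpha$, with the explicit slack (7) in the log-concave case. For the jackknife plus, they cover only least squares in large samples.

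## Appendix A. Proofs

Let $H$ be the distribution function of $W=\epsilon+\Delta$. It is continuous. Put

$$\varphi(a)=S\{H^{-1}(1-a)\}+F\{H^{-1}(a)\}.$$

Given $M$ and $\tau<1$, define

$$(\rho,u_0)=\Big(1-\tau,\ \frac1{M+2}\Big)\ \text{ for }\mathcal F_S,\qquad(\rho,u_0)=\Big(\frac{(1-\tau)M}{M+1},\ \frac1{M(M+1)}\Big)\ \text{ for }\mathcal F_L,$$

where $M\ge1$ in the second case.

We use two published facts. Log-concavity is preserved under marginalization, and hence under taking distribution functions and tail integrals [10]. A log-concave variable exceeds its mean with probability at least $1/e$; this is Grünbaum's inequality, see [8].

### A.1. Three lemmas

**Lemma A.1 (An approximate Jensen inequality).** *Let $Z$ have mean zero and satisfy the inequality in (4). For $F$ in either class and every real $t$,*

$$\mathbb E\,S(t-Z)\ge\rho\min\{S(t),u_0\}.$$

*Proof.* The case $Z=0$ is trivial, so assume $\mathbb EZ_+>0$. We first show that

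$$\mathbb E\min\{(u+sZ)_+,c\}\ge(1-\tau)u\qquad\text{for }s\ge0,\ 0<u\le\frac c{M+1}. \tag{9}$$

By rescaling $s$, assume $\mathbb EZ_+=1$. Put $c'=c-u\ge Mu$. If $s\le c'/M$, the left side of (9) equals

$$\mathbb E(u+sZ)_+-\mathbb E(sZ-c')_+\ge\max\{u,s\}-s\tau\ge(1-\tau)u.$$

If $s>c'/M$, it is at least

$$(c'/M)\,\mathbb E\min\{Z_+,M\}\ge(c'/M)(1-\tau)\ge(1-\tau)u.$$

This proves (9).

Increasing $t$ decreases $\mathbb E\,S(t-Z)$, and $S$ is continuous. We may therefore assume $0<u:=S(t)\le u_0$.

Let $F\in\mathcal F_S$, with density $f$. Then $t>0$. Put $s=f(t)$. Since $f\le s$ on $[t,\infty)$ and $f\ge s$ on $[-t,t]$, we have $S(t-z)\ge u+sz$ for $z\le2t$. For $z>2t$, we have $S(t-z)\ge S(-t)=1-u$. Hence

$$S(t-z)\ge\min\{(u+sz)_+,1-u\}\quad\text{for all }z.$$

Apply (9) with $c=1-u$. Its condition on $u$ is exactly $u\le1/(M+2)$.

Let $F\in\mathcal F_L$. Concavity of $\log F$ gives $s\ge0$ with $F(t-z)\le(1-u)e^{-sz}$ for all $z$. If $v=u+sz>0$, then $1+sz>0$, and

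$$S(t-z)\ge1-\frac{1-u}{1+sz}=\frac v{1+sz}\ge\frac v{1+v}\ge\frac{\min\{v,c\}}{1+c}$$

for every $c>0$. Apply (9) with $c=1/M$. ∎

**Lemma A.2 (The population bound).** *Let $0<\lambda\le\lambda^*$ and $\tau(M)\le\tau<1$. Put $(\kappa,b)=(\kappa_S(\lambda),\lambda_0\rho u_0)$ for $\mathcal F_S$, and $(\kappa,b)=(\kappa_L(\lambda),\lambda\rho u_0)$ for $\mathcal F_L$. Then $\varphi(a)\le2\kappa a/\rho$ for $0<a<b$.*

*Proof.* Put $r=H^{-1}(1-a)$, $l=H^{-1}(a)$ and $G(t)=\min\{S(t),u_0\}$. We use only $\mathbb P(W>r)=\mathbb P(W<l)=a$. These relations are preserved by replacing $(\epsilon,\Delta,l,r)$ with $(-\epsilon,-\Delta,-r,-l)$. So are the two classes, $\lambda^*$ and $\tau(M)$.

*Symmetric unimodal errors.* Put $r'=-l$. Then

$$\varphi(a)=S(r)+S(r'),\qquad\mathbb E\,S(r-\Delta)=\mathbb E\,S(r'+\Delta)=a.$$

Since $a<1/2$, we have $r+r'\ge0$. By reflection, assume $r\le r'$.

Let $h(d)=S(r-d)+S(r'+d)$. For $d\ge0$ we have $|r-d|\le r'+d$, so $h'(d)=f(r-d)-f(r'+d)\ge0$ almost everywhere.

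Split the law of $\Delta$ into its top $\lambda_0$-part, with mean $d_1=T_{\lambda_0}(\Delta)\ge0$, and the remainder, with mean $d_2$. Then $\varphi(a)=h(0)\le h(d_1)$. Applying Lemma A.1 on each part gives

$$a/\rho\ge\lambda_0G(r-d_1)+(1-\lambda_0)G(r-d_2), \tag{10}$$

$$a/\rho\ge\lambda_0G(r'+d_1)+(1-\lambda_0)G(r'+d_2). \tag{11}$$

Now $(r-d_2)+(r'+d_2)=(r'+d_1)+(r-d_1)$. So either $r-d_2\le r'+d_1$ or $r'+d_2\le r-d_1$. Use (10) in the first case and (11) in the second. Since $G$ is nonincreasing and $1-\lambda_0\ge\lambda_0$, both cases give

$$G(r-d_1)+G(r'+d_1)\le\frac a{\lambda_0\rho}<u_0.$$

Neither term on the left is then truncated, so the left side equals $h(d_1)$. Finally, $1/\lambda_0=2\kappa$.

*Log-concave errors.* By reflection, assume $\mathbb E\Delta\le0$. The top $\lambda$-part of $\Delta$ has nonnegative mean, so Lemma A.1 gives $a\ge\lambda\rho\,G(r)$. The whole law of $-\Delta$ has nonnegative mean, so Lemma A.1 applied to $-\epsilon$ gives $a\ge\rho\min\{F(l),u_0\}$. Since $a<\lambda\rho u_0$, neither minimum is truncated. Hence $S(r)+F(l)\le(a/\rho)(1+1/\lambda)$. ∎

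**Lemma A.3 (Large samples).** *Consider an interval $\mu_0(x_{new})+[V_{(k)},V_{(m+1-k)}]$, where $V_1,\dots,V_m$ are independent of $\epsilon_{new}$. Suppose that their empirical distribution function converges pointwise in probability to $H$. Then, in large samples:*

*(i) $\limsup\mathrm{err}\le\varphi(a)$ for every $a\in(\alpha/2,1/2)$;*

*(ii) if $\mathbb P(W>r)<\alpha/2$ and $\mathbb P(W<l)<\alpha/2$, then $\liminf\mathrm{err}\ge S(r)+F(l)$. The value $l=-\infty$ is allowed.*

*Proof.* The fraction of the $V_i$ above a point $t$ tends to $\mathbb P(W>t)$, while $k/m\to\alpha/2$. The lower tail is analogous. With probability tending to one, $[V_{(k)},V_{(m+1-k)}]$ therefore contains $[H^{-1}(a),H^{-1}(1-a)]$ in case (i), and is contained in $[l,r]$ in case (ii). ∎

By (3), the lemma applies to (2) with $V_i=W_i$.

### A.2. Upper bounds: Propositions 1(a) and 2

Let $B\sim\mathrm{Beta}(k,m+1-k)$. Then $W_{(k)}$ has the law of $H^{-1}(B)$, and $W_{(m+1-k)}$ has the law of $H^{-1}(1-B)$. By (3), $\mathrm{err}=\mathbb E\,\varphi(B)$. Since $\mathbb EB=\alpha/2$ and $\varphi\le2$, Lemma A.2 gives, in either class,

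$$\mathrm{err}\le\kappa\alpha/\rho+2\,\mathbb P(B\ge b). \tag{12}$$

The identity $\mathbb P(B\ge b)=\mathbb P\{\mathrm{Bin}(m,b)<k\}$ now gives (5).

Also,

$$\mathbb EB^2=\frac{k(k+1)}{(m+1)(m+2)}\le\frac{\alpha^2}2,$$

so $\mathrm{err}\le\kappa\alpha/\rho+\alpha^2/b^2$. Take $\lambda=\lambda^*$ and $\tau=\tau(M)$, with $M$ so large that $1/\rho\le1+\eta/2$. Proposition 1(a) follows with any $\alpha_0\le\min\{b,\eta\kappa b^2/2\}$.

For fixed covariates, the number of $W_i$ above $H^{-1}(1-a)$ is a sum of independent indicators with total mean $ma$. By Chernoff's bound, it is below $k$ with probability at most $\exp\{-(ma-k)^2/(2ma)\}$. The same holds for the number below $H^{-1}(a)$. Outside these two events, the error rate given the data is at most $\varphi(a)$. Lemma A.2 then gives (6).

If $\Delta$ is log-concave, so is every piece $Z$. The function $\psi(t)=\mathbb E(Z-t)_+$ is then log-concave, and $\psi'(0)=-\mathbb P(Z>0)\le-1/e$. Hence

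$$\psi(t)\le\psi(0)\exp\{-t/(e\psi(0))\}\quad\text{for }t\ge0.$$

Taking $t=M\psi(0)$ shows that $\tau(M)\le e^{-M/e}$.

For the upper bound in (7), put $y=\kappa\alpha$, $M=1/y-3$ and $\tau=e^{-M/e}$. The function $\log y+(1/y-3)/e$ decreases on $(0,1/e)$ and is positive at $y=0.1$. So $\tau<y$, which is equivalent to $b>\alpha/2$. The binomial term in (5) therefore tends to zero. The lower bound in (7) follows from Proposition 1(c). ∎

### A.3. Lower bounds: Proposition 1(b) and (c)

*The factor one.* Let $\epsilon$ be uniform on $(-L/2,L/2)$. Fix $a'<\alpha/2$ and put $r=-l=L(1/2-a')$. As $L\to\infty$, both $\mathbb P(W>r)$ and $\mathbb P(W<l)$ tend to $a'$. For large $L$, Lemma A.3(ii) gives $\liminf\mathrm{err}\ge2a'$. Uniform laws belong to both classes, so this settles every case with $\kappa=1$.

Now let $\lambda^*<\lambda'<1$. By reflection, assume $T_{\lambda'}(\Delta)<0$. Put $q=-Q_\Delta(1-\lambda')$, which is positive, and $L=2\lambda'q/\alpha$. Then

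$$\frac{\mathbb E(\Delta+q)_+}L=\frac{\lambda'\{T_{\lambda'}(\Delta)+q\}}L<\frac\alpha2. \tag{13}$$

*Symmetric unimodal errors.* Let $\epsilon$ be uniform on $(-L/2,L/2)$, and put $r=L/2-q$. We have $S(r-\Delta)\le(\Delta+q)_+/L$, so $\mathbb P(W>r)<\alpha/2$ by (13). Lemma A.3(ii) gives

$$\liminf\mathrm{err}\ge S(r)=\min\{1,\alpha/(2\lambda')\}.$$

Taking $\lambda'$ close to $\lambda^*$ proves (c), and hence (b) for $\mathcal F_S$.

*Log-concave errors.* Let $-\epsilon/L$ be standard exponential, and put $r=-q$. Again $S(r-\Delta)\le(\Delta+q)_+/L$, so $\mathbb P(W>r)<\alpha/2$. Here $S(r)=1-e^{-\alpha/(2\lambda')}$.

Fix $\gamma>0$, and choose $l$ with $F(l)=e^{-2\gamma}\alpha/2$. Since $F(l+t)\le e^{t/L}F(l)$ for $t\ge0$,

$$\mathbb P(W<l)\le e^{-\gamma}\alpha/2+\mathbb P(\Delta<-\gamma L).$$

The last term is $o(\alpha)$, because $\Delta$ is integrable and $L$ is proportional to $1/\alpha$. So $\mathbb P(W<l)<\alpha/2$ for small $\alpha$. Lemma A.3(ii) gives

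$$\liminf\mathrm{err}\ge\frac\alpha2\Big\{\frac1{\lambda'}+e^{-2\gamma}+o(1)\Big\}\qquad(\alpha\to0).$$

Taking $\lambda'$ close to $\lambda^*$ and $\gamma$ close to zero proves (b), after decreasing $\alpha_0$ if necessary. ∎

### A.4. Propositions 3 and 4

*Proposition 3.* The region $\{\mathrm{ZD}\ge\lambda\}$ is compact and convex, with support function $\theta\mapsto T_\lambda(\theta^TX)$ [6]. Hence $\mathrm{ZD}(x_{new})$ is the infimum over $\theta$ of the depths $\lambda^*$ of $\Delta=\theta^T(X-x_{new})$.

Each such $\Delta$ is either zero or log-concave. So (12) holds for all $\theta$ with $\lambda=\mathrm{ZD}(x_{new})$ and $\tau=e^{-M/e}$, which gives the upper bounds. For the lower bounds, apply Section A.3 to a $\theta$ whose depth is close to the infimum. ∎

*Proposition 4.* Subtract $\mu_0(x_{new})$ from the numbers in (8) and call the results $V_i$. For the split interval, do the same with the ratio in (8) replaced by one.

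By the law of large numbers, $\hat\gamma\to\beta_1+\Gamma\beta_2$ in probability. Finite second moments give $\max_ig_{ii}\to0$, and then $\max_i|g_{i,new}|\to0$ by the Cauchy–Schwarz inequality. It follows that

$$\frac1m\sum_{i=1}^m\big|V_i-\epsilon_i-\beta_2^T(w_i^\perp-w_{new}^\perp)\big|\to0\quad\text{in probability}.$$

Since $H$ is continuous, Lemma A.3 applies. Part (i) and Lemma A.2, with $a\downarrow\alpha/2$, give $\limsup\mathrm{err}\le\kappa\alpha/\rho$ whenever $\alpha/2<b$. The choices of $M$ in Section A.2 yield the stated upper bounds. The arguments of Section A.3 use only part (ii) and are unaffected by centring the errors. ∎
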